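\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\bbE{{\mathbb{E}}}
\def\bbP{{\mathbb{P}}}

\title{A Short Proof of the Regret Bounds for\\ Continuous Time Bandits With Sampling Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continuous time multi-arm bandit problem (CTMAB) of Vaze and Hanawal, in which the learner decides when to sample as well as which arm to sample, and pays for sampling quickly. Their main theorem gives regret $O(K\mu\log T/\Delta^2+K^2\log^2T/\mu)$, where $K$ is the number of arms, $T$ the horizon, $\mu$ the best mean, and $\Delta$ the smallest gap. We obtain this guarantee from one identity and one confidence interval, by letting an optimistic index set both the arm and the waiting time. The proof gives the stronger bound $O(K\mu\log T/\Delta+K\log^2T)$. For a single arm, computing two moments gives regret at most $1+\frac12\log T$. The identity also yields a short joint analysis of the two original algorithms. Our bounds contradict the stated lower bounds $\Omega(1/\mu)$ and $\Omega(K\mu/\Delta^2)$, which we replace by bounds that are tight up to logarithmic factors.
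\end{abstract}

\section{Introduction}
In the discrete-time multi-arm bandit problem (DMAB), the learner gets one sample per slot and only has to select the arm. In the continuous time problem (CTMAB) of Vaze and Hanawal \cite{VH}, it also selects how long to wait before each sample, and short waits are expensive. The best sampling frequency is proportional to the unknown mean $\mu$ of the best arm, so there is something to learn even with one arm.

The main theorem of \cite{VH} (Theorem 8 there) gives an algorithm for $K$ arms with expected regret
\begin{equation}\label{eq:VH}
O\left(\max\left\{\frac{K\mu\log T}{\Delta^2},\ \frac{K^2\log^2T}{\mu}\right\}\right),
\end{equation}
where $T$ is the horizon and $\Delta$ is the gap between the two largest means. It builds on their single arm bound $O(\log^2T/\mu)$ \cite[Theorem 5]{VH}. The algorithm first estimates $\mu$, then identifies the best arm, and then exploits it in phases. The proof controls the length and payoff of each period, and imports the analysis of the identification algorithm \textsc{LUCB1} \cite{LUCB}.

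In this paper, we account for the regret one sample at a time. Each sample contributes the usual gap of its arm, plus a chi-squared error between $\mu$ and the guess of $\mu$ implicit in its waiting time. One confidence interval controls both terms, so periods, stopping rules and best arm identification are all unnecessary.

{\bf We make the following contributions.}

1. For a single arm, we show that setting the waiting time by the add-one estimate of $\mu$ gives regret at most $1+\frac12\log T$ (Theorem \ref{thm:single}). The proof uses no concentration inequality.

2. For any number of arms, we show that an index rule has regret $O(K\mu\log T/\Delta+K\log^2T)$ (Theorem \ref{thm:multi}). This implies \eqref{eq:VH} for all parameter values. The entire proof is Proposition \ref{prop:id}, the Chernoff bound of Lemma \ref{lem:root}, and Appendix \ref{app:multi}.

3. These two rules differ from the algorithms of \cite{VH}. To cover the upper bounds in their original form too, we analyse both original algorithms in one argument (Theorem \ref{thm:orig}). For multiple arms, a phase length left unspecified in \cite{VH} must not be too large, and we show that some such restriction is necessary.

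4. We do not reprove the lower bounds $\Omega(1/\mu)$ and $\Omega(K\mu/\Delta^2)$ of \cite{VH}, since Theorems \ref{thm:single} and \ref{thm:multi} contradict them as stated. Up to logarithmic factors, the correct orders are $1$ and $K\mu/\Delta$ (Theorems \ref{thm:lbsingle} and \ref{thm:lbmulti}).

\subsection{Related Works}
\noindent{\bf Continuous time:} The model is due to \cite{VH}, and we know of no other proof of its regret bounds. Charging each action with what the oracle earns over its duration is standard when actions take time; see \cite{GKSS}. The square in Proposition \ref{prop:id} is completed in \cite{VH} as well, for a block of equally spaced samples.

\noindent{\bf Optimism:} We count samples of suboptimal arms as in the analysis of UCB by Auer, Cesa-Bianchi and Fischer \cite{ACF}. Our square root index is a simplified form of the Hellinger indices used for the DMAB in \cite{LWBS,YWM}. The tail bound behind it is due to Okamoto \cite{Oka} in the Bernoulli case. What we add is that the same index can set the waiting time.

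\noindent{\bf Add-one estimates:} These go back to Laplace. The integral formula that we use for their inverse moment is classical \cite{CS}, and is the usual way to compute their chi-squared risk \cite[Fact 1]{Lou}.

\noindent{\bf Lower bounds:} Ours use the standard two-point method and the change of measure argument of \cite{ACFS}.

\section{The Model}
There are $K$ arms. Rewards are independent and lie in $[0,1]$, and those of arm $k$ are identically distributed with mean $\mu[k]$. We order the arms so that $\mu=\mu[1]>\mu[2]\ge\dots\ge\mu[K]$, assume $\mu>0$, and write $\Delta_k=\mu-\mu[k]$ and $\Delta=\Delta_2$. Each arm has an infinite sequence of rewards, revealed in order, and $\hat\mu_n[k]$ is the average of the first $n$ rewards of arm $k$.

A sample taken after a wait of length $d$ costs $\lambda/d$. As in \cite{VH}, we rescale time so that $\lambda=1$; thus the horizon $T$ stands for $T/\lambda$. We assume $T\ge3$, and logarithms are natural.

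We describe waits by {\bf speeds}. At step $i$, an algorithm uses its past observations to choose an arm $k_i$ and a speed $x_i$. It then samples arm $k_i$ at time $t_i=t_{i-1}+2/x_i$, where $t_0=0$, for an expected payoff of $\mu[k_i]-x_i/2$. Speed $0$ means waiting forever. Let $N$ be the number of samples taken by time $T$.

The oracle samples arm $1$ at speed $\mu$ and earns $\mu^2/4$ per unit time. The {\bf regret} is\footnote{This is the benchmark used in \cite{VH}. If $\mu T/2$ is not an integer, the best achievable payoff is below $\mu^2T/4$ by at most $1/(4T)$.}
\begin{equation}\label{eq:regret}
R=\frac{\mu^2T}{4}-\sum_{i=1}^{N}\left(\mu[k_i]-\frac{x_i}{2}\right),
\end{equation}
and the objective is to make $\bbE R$ small. Define
\[
\phi(x)=\frac{(x-\mu)^2}{2x}=\frac{\mu^2}{2x}+\frac x2-\mu .
\]

\begin{prop}\label{prop:id}
On every run of every algorithm,
\begin{equation}\label{eq:id}
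R=\sum_{i=1}^{N}\bigl(\Delta_{k_i}+\phi(x_i)\bigr)+\rho,
\qquad\text{where}\quad 0\le\rho\le\frac{\mu^2}{2x_{N+1}} .
\end{equation}
\end{prop}
\begin{proof}
Substitute $T=\sum_{i\le N}2/x_i+(T-t_N)$ in \eqref{eq:regret}. The remainder is $\rho=\mu^2(T-t_N)/4$, and $0\le T-t_N<2/x_{N+1}$.
\end{proof}

\section{CTMAB with A Single Arm}
\subsection{Algorithm \textsc{AddOne}}
Let $K=1$, and let $S_n$ be the sum of the first $n$ rewards, with $S_0=0$.

\medskip\noindent{\bf Algorithm \textsc{AddOne}:} At step $i$, use the speed $x_i=(1+S_{i-1})/i$.

\begin{theorem}\label{thm:single}
Algorithm \textsc{AddOne} satisfies $\bbE R\le1+\frac12\log T$.
\end{theorem}

The theorems are proved in the appendices. The idea here is that $\bbE[1/x_i]\le1/\mu$, while $\bbE x_i$ exceeds $\mu$ by at most $1/i$. So the $i$th term of \eqref{eq:id} has mean at most $1/(2i)$.

Theorem \ref{thm:single} improves the bound of \cite[Theorem 5]{VH} by a factor of $\log T/\mu$. The algorithm does not use $T$, which settles the single arm case of the problem raised in \cite[Remark 10]{VH}.

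\subsection{Lower Bound}
Theorem 7 of \cite{VH} asserts regret $\Omega(1/\mu)$ on a Bernoulli arm, for horizons of order $\mu^{-3}$ or more, for algorithms whose decisions are based on an unbiased estimate of $\mu$. Like the single arm algorithm of \cite{VH}, \textsc{AddOne} decides from the sample mean and the sample count. Yet at $T=\mu^{-4}$ its regret is at most $1+2\log(1/\mu)$. So the assertion fails, unless the unbiasedness assumption is narrowed to exclude such rules. Its proof takes the divergence between Bernoulli means $\mu$ and $\mu+\beta$ to be $O(\beta^2)$, whereas for the relevant $\beta$ it has order $\beta^2/\mu$.

The following bound holds for all algorithms, and matches Theorem \ref{thm:single} up to a factor $O(\log T)$.

\begin{theorem}\label{thm:lbsingle}
Let $0<a\le1/4$ and $T\ge3/a^2$. Every algorithm has $\bbE R\ge1/224$ on a Bernoulli arm with at least one of the two means $a$ and $2a$.
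\end{theorem}

\section{CTMAB with Multiple Arms}
\subsection{Upper Bound - Algorithm \textsc{RootUCB}}
Let $L=2\log T$. The {\bf index} of arm $k$ after it has been sampled $n\ge1$ times is
\[
\min\left\{1,\ \sqrt{\hat\mu_n[k]}+\sqrt{L/n}\right\},
\]
and an arm that has not been sampled has index $1$.

\medskip\noindent{\bf Algorithm \textsc{RootUCB}:} At each step, choose an arm with the largest index $u$, and use the speed $u^2$.

\begin{theorem}\label{thm:multi}
For every $K\ge1$, algorithm \textsc{RootUCB} satisfies
\[
\bbE R\le\sum_{k=2}^K\frac{32\mu\log T}{\Delta_k}+16K\log^2T+2K .
\]
\end{theorem}

Since $\Delta\le\Delta_k\le\mu\le1$, this implies \eqref{eq:VH}. It also gives the form $O(K\mu\log^2T/\Delta^2)$ announced in the abstract of \cite{VH}, without their side condition $K/\mu=O(\mu/\Delta^2)$.

The idea is that, with high probability, $\sqrt{\mu[k]}\le\sqrt\mu\le u$ whenever arm $k$ is chosen, and the two outer numbers lie in the confidence interval of that arm. So both differences are small. The first controls $\Delta_k$, and the second controls $\phi(u^2)$.

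\subsection{Upper Bound - Algorithms \textsc{CTSAB} and \textsc{CTMAB}}
We next recall the algorithms of \cite{VH}, \textsc{CTSAB} for $K=1$ and \textsc{CTMAB} for $K\ge2$. Their parameters are $\kappa>1$, $b=T^\epsilon$ and $\delta=T^{-2}$. Put $\ell=\log(2/\delta)$.

\medskip\noindent{\bf Learning (or estimation) period.} This starts at time $0$, and its phase $i\ge1$ ends at time $b^i$. In phase $i$, the arms are sampled in turn at equal intervals, $\lceil\kappa b^{2i/3}\log T\rceil$ times each. The period stops when the number $n$ of samples per arm satisfies
\begin{equation}\label{eq:stop}
M:=\max_k\hat\mu_n[k]>2\sqrt{\ell/n}.
\end{equation}
\textsc{CTSAB} tests this after each phase, and \textsc{CTMAB} after each pass over the arms.

\medskip\noindent{\bf Identification period (\textsc{CTMAB} only).} \textsc{LUCB1} \cite{LUCB} is run at speed $2M$. It first samples each arm once. In round $r$, an arm with $n$ samples is given the interval of radius $\sqrt{\log(5Kr^4/(4\delta))/(2n)}$ about its empirical mean. The \emph{leader} has the largest empirical mean, and the \emph{challenger} has the highest upper endpoint among the other arms. If the leader's interval lies entirely above the challenger's, the leader is selected and the period ends. Otherwise both are sampled.

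\medskip\noindent{\bf Exploit period.} The remaining time is cut into phases of length $h$. For \textsc{CTSAB}, $h$ is the length of the learning period. For \textsc{CTMAB}, $h=T^{\nu_m}$ is a further parameter. Only the selected arm is sampled, and each speed is its empirical mean $\hat\mu$ as of the latest phase boundary.\footnote{In \cite{VH}, a phase has $\hat\mu h/2$ equally spaced samples, and this number is treated as an integer. Our description agrees with theirs when it is one.}

\begin{theorem}\label{thm:orig}
Let $b\ge b_0>1$. With constants depending only on $\kappa$ and $b_0$,
\begin{align*}
\bbE R&=O\left(\frac{b+b^{1/3}\log^2T}{\mu}\right)&&\text{for \textsc{CTSAB}},\\
\bbE R&=O\left(\frac{b+K^2b^{1/3}\log^2T}{\mu}+\frac{K\mu\log T}{\Delta^2}+\mu^2h\right)&&\text{for \textsc{CTMAB}}.
\end{align*}
\end{theorem}

The first line implies the bound $O(T^{4\epsilon/3}\log^2T/\mu)$ of \cite[Theorem 5]{VH}. With $b$ constant, as in \cite{VH}, the second line gives \eqref{eq:VH} whenever $\mu^2h$ is at most of the order \eqref{eq:VH}. For instance, any $h=O(\log^2T)$ will do.

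\begin{remark}
Some restriction on $h$ is necessary. Take Bernoulli means $1/\sqrt2$ and $1/2$, constant $b$, and $h=\sqrt T$. By Appendix \ref{app:orig}, with high probability the first two periods take $O(\log T)$ time and samples. The first exploit phase then runs at a rational speed $p/m\le1$ with $m=O(\log T)$. Since $|2p^2-m^2|\ge1$, this speed differs from $\mu$ by at least $1/(4m^2)$. By \eqref{eq:id}, that phase alone has regret $\Omega(\sqrt T/\log^4T)$.
\end{remark}

\subsection{Lower Bound}
The lower bound $\Omega(K\mu/\Delta^2)$ for small $\Delta$, drawn from \cite[Theorem 9]{VH}, is false. For $K=2$, $\mu=1/2$ and $T=\Delta^{-3}$, Theorem \ref{thm:multi} gives regret $O(\Delta^{-1}\log(1/\Delta))$. Finding the best arm does take about $K\mu/\Delta^2$ samples, but at the right speed each of them loses only $\Delta$.

\begin{theorem}\label{thm:lbmulti}
Let $K\ge2$, $0<2\Delta\le\mu\le1/2$ and $T\ge K/\Delta^2$. Every algorithm has $\bbE R\ge K\mu/(128\Delta)$ on some Bernoulli instance in which one arm has mean $\mu$ and the others have mean $\mu-\Delta$.
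\end{theorem}

On these instances, \textsc{RootUCB} is therefore optimal up to a factor $O(\log^2T)$.

\section{Conclusions}
The regret of a CTMAB algorithm is its DMAB regret plus the chi-squared error of its speeds, up to one unfinished wait. An upper confidence bound for $\sqrt\mu$ controls both parts together. This gives a short proof of the guarantee of \cite{VH}, with a dependence on $K$, $\mu$ and $\Delta$ that is optimal up to logarithmic factors.

\begin{thebibliography}{10}
\bibitem{ACF} P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.

\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32:48--77, 2002.

\bibitem{CS} M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. \emph{Journal of the American Statistical Association}, 67:429--431, 1972.

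\bibitem{GKSS} A. Gy\"orgy, L. Kocsis, I. Szab\'o, and C. Szepesv\'ari. Continuous time associative bandit problems. In \emph{IJCAI}, pages 830--835, 2007.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{LUCB} S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. In \emph{ICML}, pages 655--662, 2012.

\bibitem{LWBS} F. Liu, S. Wang, S. Buccapatnam, and N. Shroff. UCBoost: A boosting approach to tame complexity and optimality for stochastic bandits. arXiv:1804.05929, 2018.

\bibitem{Lou} S. Louati. Estimation of discrete distributions with high probability under $\chi^2$-divergence. arXiv:2510.25400, 2025.

\bibitem{Oka} M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. \emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

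\bibitem{VH} R. Vaze and M. Hanawal. Continuous time bandits with sampling costs. arXiv:2107.05289, 2021. Numbering follows the version whose single arm lower bound is $\Omega(1/\mu)$.

\bibitem{YWM} R. Yang, J. Wang, and A. Mullhaupt. Hellinger-UCB: A novel algorithm for stochastic multi-armed bandit problem and cold start problem in recommender system. arXiv:2404.10207, 2024.
\end{thebibliography}

\appendix
\section{Preliminaries}
Let $X\in[0,1]$ have mean $m$, and let $\hat m$ be the average of $n$ independent copies of $X$. Convexity of $y\mapsto z^y$ gives
\begin{equation}\label{eq:pgf}
\bbE z^X\le1+m(z-1)\le e^{m(z-1)}\qquad\text{for }z>0 .
\end{equation}

\begin{lemma}[after \cite{Oka}]\label{lem:root}
For $\eta>0$, $\ \bbP\bigl(|\sqrt{\hat m}-\sqrt m|>\eta\bigr)\le2e^{-n\eta^2}$.
\end{lemma}
\begin{proof}
We may assume $m>0$. For the upper tail put $s=\sqrt m+\eta$. For the lower tail put $s=\sqrt m-\eta$; this tail is empty unless $s>0$. With $z=s/\sqrt m$, each tail event implies $z^{n\hat m}\ge z^{ns^2}$. By Markov's inequality, \eqref{eq:pgf}, and $\log z\ge1-1/z$, its probability is at most
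\[
\exp\bigl(nm(z-1)-ns^2(1-1/z)\bigr)=\exp\bigl(-n(s-\sqrt m)^2\bigr).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:single}}
The reward sequence defines $x_i$ for every $i\ge1$. Since $x_i\le1$, we have $N\le T/2$. Also $\rho\le\mu+\phi(x_{N+1})$ and $\phi\ge0$, so Proposition \ref{prop:id} gives
\[
R\le\mu+\sum_{i\le1+T/2}\phi(x_i).
\]
Now $\bbE x_i=\mu+(1-\mu)/i$, and by \eqref{eq:pgf},
\[
\bbE\frac1{x_i}=i\int_0^1\bbE z^{S_{i-1}}\,dz\le i\int_0^1(1-\mu+\mu z)^{i-1}\,dz\le\frac1\mu .
\]
Hence $\bbE\phi(x_i)\le(1-\mu)/(2i)$, and $\bbE R\le\mu+\frac{1-\mu}2(1+\log T)\le1+\frac12\log T$. \qed

\section{Proof of Theorem \ref{thm:lbsingle}}
By averaging, it suffices to show that for a deterministic algorithm the two expected regrets add up to at least $1/112$. Let $n=\lceil1/a\rceil$. Under either mean, the first $n-1$ rewards are all zero with probability at least $(1-2a)^{1/a}\ge1/16$. On this event the speeds $x_1,\dots,x_n$ are fixed, and so is whether $N\ge n$.

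If $N<n$, then under mean $2a$ we have $R\ge a^2T-2a(n-1)\ge1$ by \eqref{eq:regret}. If $N\ge n$, note that at any speed $x$ the values of $\phi$ under the two means add up to
\[
\frac{5a^2}{2x}+x-3a\ge(\sqrt{10}-3)a\ge\frac a7 .
\]
So the first $n$ terms of \eqref{eq:id}, summed over the two means, give at least $1/7$. Since $R\ge0$ always, in both cases the expected regrets add up to at least $\frac1{16}\cdot\frac17$. \qed

\section{Proof of Theorem \ref{thm:multi}}\label{app:multi}
All speeds are at most $1$, so $N\le T/2$, and $R\le T/2$ by \eqref{eq:regret}. Let $G$ be the event that
\[
\left|\sqrt{\hat\mu_n[k]}-\sqrt{\mu[k]}\right|\le\sqrt{L/n}\qquad\text{for all $k$ and all }1\le n\le T/2 .
\]
By Lemma \ref{lem:root}, $\bbP(G^c)\le KTe^{-L}=K/T$. So $G^c$ contributes at most $K/2$ to $\bbE R$.

Assume $G$. The index of arm $1$ is then at least $\sqrt\mu$ at every step up to $N+1$. So $x_{N+1}\ge\mu$, and $\rho\le1/2$. The first sample of each arm contributes at most $\mu+\phi(1)\le1$ to \eqref{eq:id}. If arm $k$ is chosen with index $u$ after it has been sampled $n\ge1$ times, then
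\[
\sqrt{\mu[k]}\ \le\ \sqrt\mu\ \le\ u\ \le\ \sqrt{\mu[k]}+2\sqrt{L/n}.
\]
Therefore
\begin{align*}
\Delta_k&\le2\sqrt\mu\left(\sqrt\mu-\sqrt{\mu[k]}\right)\le4\sqrt{\mu L/n},\\
\phi(u^2)&=\frac{(u+\sqrt\mu)^2}{2u^2}\,(u-\sqrt\mu)^2\le\frac{8L}{n}.
\end{align*}
For $k\ge2$, the first line forces $n\le16\mu L/\Delta_k^2$. Each pair $(k,n)$ occurs at most once, and $\sum_{1\le n<N}1/n\le\int_{1/2}^{T/2}dy/y=\log T$. So on $G$, Proposition \ref{prop:id} gives
\[
R\le\sum_{k=2}^K\frac{16\mu L}{\Delta_k}+8KL\log T+K+\frac12 .
\]
Adding $K/2$ and substituting $L=2\log T$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:orig}}\label{app:orig}
Let $\tau$ be the time at which the learning period ends, or $T$ if it has not ended by then. At time $t\le\tau$, the sampling frequency is $O(t^{-1/3}\log T)$ per arm. After $\tau$, all speeds are at most $2$, so at most $T$ further samples are taken. Hence no arm is sampled more than $CT$ times, for a constant $C$.

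Put $e_n=\sqrt{\ell/(2n)}$. Call a reward sequence \emph{good} if, for all $n\le CT$, the average of its first $n$ terms is within $e_n$ of its mean. By Hoeffding's inequality \cite{Hoe}, $\bbP(|\hat m-m|>\eta)\le2e^{-2n\eta^2}$, a sequence fails to be good with probability at most $C/T$.

\medskip\noindent{\bf Learning.} The sampling cost is the integral of the squared frequency. Discarding the rewards, we bound the regret up to time $\tau$ by
\begin{equation}\label{eq:learn}
\mu^2\tau/4+O(K^2\tau^{1/3}\log^2T).
\end{equation}
Suppose the sequence of arm $1$ is good. Once $n\ge24\log T/\mu^2$, we have $e_n\le\mu/4$, so $M\ge3e_n$ and \eqref{eq:stop} holds. The first phase with $b^i\ge125/\mu^3$ supplies this many samples. Thus $\tau\le125b/\mu^3$, and \eqref{eq:learn} is $O((b+K^2b^{1/3}\log^2T)/\mu)$. If the sequence is not good, \eqref{eq:learn} is still $O(K^2T)$, which adds $O(K^2)$ to the expectation.

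Suppose from now on that the period stops before $T$, with $n_0$ samples per arm. Since $n_0$ is a stopping time, the unread rewards of each arm again form an i.i.d.\ sequence. The regret after $\tau$ is always at most $2T$. So, at a cost of $O(K)$ in expectation, we may assume that the full and the unread sequences of all arms are good.

Then \eqref{eq:stop} gives $2\sqrt2\,e_{n_0}<M\le\mu+e_{n_0}$, whence $e_{n_0}<2\mu/3$. It follows that
\begin{equation}\label{eq:range}
M\in[\mu/3,\,5\mu/3]\quad\text{and}\quad\hat\mu_m[1]\in[\mu/3,\,5\mu/3]\quad\text{for }n_0\le m\le CT .
\end{equation}
At any speed within a constant factor of $\mu$, a sample contributes $O(\mu)$ to \eqref{eq:id}, and an unfinished wait gives $\rho=O(\mu)$.

\medskip\noindent{\bf Identification.} We use a short form of the argument of \cite{LUCB}. In any round reached by time $T$ we have $K,r=O(T)$, so an arm with $n$ samples has radius between $e_n$ and $O(e_n)$. Every interval thus contains its mean, and only arm $1$ can be selected.

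Suppose the leader and the challenger both have radius below $\Delta/4$. One of them is arm $1$, since otherwise the challenger's upper endpoint would be below $\mu$, and hence below that of arm $1$. Their means then differ by at least $\Delta$, so their intervals are disjoint and the period ends.

Every other round therefore samples an arm that has only $O(\log T/\Delta^2)$ samples so far. Hence the period has $O(K\log T/\Delta^2)$ samples. By \eqref{eq:range}, its regret is $O(K\mu\log T/\Delta^2)$.

\medskip\noindent{\bf Exploit.} By \eqref{eq:range}, the waits exceed $1/\mu$, so a phase holds at most $s=\lceil\mu h\rceil$ samples. The first $s$ samples of the period contribute $O(\mu s)$. For $j>s$, the speed $x$ of its $j$th sample is an average of at least $j-s$ rewards of arm $1$, so
\[
\phi(x)\le\frac{e_{j-s}^2}{2\mu/3}=\frac{3\ell}{4\mu(j-s)} .
\]
Summing over $j\le T$ shows that the period has regret $O(\mu^2h+\log^2T/\mu)$.

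Adding the three periods gives the bound for \textsc{CTMAB}. For \textsc{CTSAB} there is no identification period, and $\mu^2h=\mu^2\tau\le125b/\mu$. \qed

\section{Proof of Theorem \ref{thm:lbmulti}}
Let $n=\lfloor K\mu/(16\Delta^2)\rfloor$. The hypotheses give $n\ge1$, hence $n\ge K\mu/(32\Delta^2)$, and also $\mu^2T/4\ge4\mu n$. Let $n_k$ count the samples of arm $k$ among the first $\min\{n,N\}$. In instance $k$, arm $k$ has mean $\mu$ and the others have mean $\mu-\Delta$. In instance $0$, all arms have mean $\mu-\Delta$.

In instance $k\ge1$, we always have $R\ge\Delta(n-n_k)$. This follows from \eqref{eq:id} if $N\ge n$, and from $R\ge\mu^2T/4-\mu n\ge3\mu n$ otherwise.

Choose $k$ with $\bbE_0n_k\le n/K$. By the chain rule, the Kullback--Leibler divergence between the laws of the first $\min\{n,N\}$ steps in instances $0$ and $k$ is
\[
D=\bbE_0n_k\cdot\mathrm{kl}(\mu-\Delta,\mu)\le\frac nK\cdot\frac{\Delta^2}{\mu(1-\mu)}\le\frac18 ,
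\]
where $\mathrm{kl}$ is the divergence between Bernoulli laws. By Pinsker's inequality, their total variation distance is at most $\sqrt{D/2}\le1/4$. So $\bbE_kn_k\le n/K+n/4\le3n/4$, and $\bbE_kR\ge\Delta n/4\ge K\mu/(128\Delta)$. \qed

\end{document}
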